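# THE ORACLE COMPLEXITY OF THE ACUTE-ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The acute-angle condition (ACTION) requires the aggregated compression error to have a non-negative inner product with the global gradient. It was proposed as a low-memory alternative to error feedback, and on nonconvex problems it gives the same rate as unbiased noise. We determine the best rates that any algorithm can obtain from it. For errors of size $\sigma$, the optimal number of rounds as $\varepsilon\to0$ is $\Theta(L\Delta\sigma^2/\varepsilon^4)$ for stationarity, $\Theta(LR^4\sigma^2/\varepsilon^3)$ for convex minimization, and $\Theta(L\sigma^2/(\mu^2\varepsilon))$ for strongly convex minimization. The first bound holds already for convex objectives. On convex objectives, each bound exceeds its unbiased counterpart by the full iteration count of gradient descent, up to logarithms. The lower bounds apply to randomized algorithms with unlimited memory and exact function values, and they are attained without momentum or auxiliary state. We also show that imposing the constraint coordinatewise is exponentially more powerful: a sign-gated method then minimizes strongly convex objectives in $\mathcal O(\log^3(1/\varepsilon))$ rounds, independently of the dimension.

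## 1 INTRODUCTION

Training a large model on many nodes is commonly formulated as

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where node $i$ holds the loss $f_i$. Distributed Compressed Gradient Descent (DCGD) saves bandwidth by stepping along the average $g$ of the compressed local gradients. With biased compressors it can diverge (Beznosikov et al., 2023). Error feedback (EF) restores convergence at the price of a model-sized vector on every node (Seide et al., 2014; Richtárik et al., 2021).

Anonymous (2027) proposed to control the direction of the error instead. Their condition, ACTION, is $\langle\nabla f,g-\nabla f\rangle\ge0$, and under it DCGD reduces the squared gradient norm at the rate $\mathcal O(1/\sqrt T)$. The condition belongs to the pseudogradient framework of Polyak & Tsypkin (1973). It is also a case of the Biased ABC assumption, for which Demidovich et al. (2023) prove nonconvex and Polyak–Łojasiewicz rates. These upper bounds leave open whether a better algorithm could make direction control as effective as unbiasedness, or as EF.

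Existing complexity results do not settle this question. Bounded errors with no directional restriction leave an error floor (Devolder et al., 2014; Ajalloeian & Stich, 2020; Gaucher et al., 2026). Purely relative errors vanish at the solution (Vasin et al., 2025; Tyurin et al., 2026), whereas compression errors on heterogeneous data need not. The lower bound of Arjevani et al. (2023) uses random unbiased errors and a nonconvex objective, and it fails for convex ones (Foster et al., 2019). The lower bounds of Huang et al. (2022) allow EF, so they do not measure the cost of giving it up.

We answer the question with matching upper and lower bounds. The contributions are:

- **Lower bounds for all algorithms.** A single family of strongly convex objectives gives tight bounds for stationarity, convex minimization and strongly convex minimization (Table 1). In particular, the rate of Anonymous (2027) cannot be improved by convexity, momentum, line search or server memory.
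- **The optimal convex rate.** DCGD with weight decay attains $\mathcal O(T^{-1/3})$ at its last iterate, and this is optimal. The rate under unbiased noise is $T^{-1/2}$.
- **An exponential separation between two directional constraints.** Anonymous (2027) enforce ACTION by constraining every coordinate. We show that this stronger constraint reduces the strongly convex complexity from $\Theta(1/\varepsilon)$ to $\mathcal O(\log^3(1/\varepsilon))$.

**Table 1:** Dimension-free number of rounds as $\varepsilon\to0$ with $\sigma>0$ fixed. The unbiased column is from Arjevani et al. (2023), Foster et al. (2019), Nemirovski & Yudin (1983) and Ghadimi & Lan (2012). In the last row, $L/\mu$ exceeds an absolute constant.

| Objective | Goal | Unbiased errors | ACTION |
|---|---|---|---|
| Nonconvex | gradient norm $\le\varepsilon$ | $\Theta(L\Delta\sigma^2/\varepsilon^4)$ | $\Theta(L\Delta\sigma^2/\varepsilon^4)$ |
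| Convex | gradient norm $\le\varepsilon$ | $\tilde\Theta(\sigma^2/\varepsilon^2)$ | $\Theta(L\Delta\sigma^2/\varepsilon^4)$ |
| Convex | gap $\le\varepsilon$ | $\Theta(R^2\sigma^2/\varepsilon^2)$ | $\Theta(LR^4\sigma^2/\varepsilon^3)$ |
| Strongly convex | gap $\le\varepsilon$ | $\Theta(\sigma^2/(\mu\varepsilon))$ | $\Theta(L\sigma^2/(\mu^2\varepsilon))$ |

## 2 THEORETICAL RESULTS OF THE ACUTE-ANGLE CONDITION

We adopt the setting of Anonymous (2027).

**Assumption 1** (Smoothness and Lower Boundedness). *The gradient of $f$ is $L$-Lipschitz, and $f^{\inf}:=\inf f>-\infty$.*

**Assumption 2** (Bounded Gradient Dissimilarity). *For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$.*

**Definition 1** (Generalized Biased Compression). *A map $\mathcal C$ is a generalized biased compressor with parameter $\omega\ge0$ if $\|\mathcal C(v)-v\|^2\le\omega\|v\|^2$ for all $v$.*

By Jensen's inequality, the aggregate $g=\frac1n\sum_i\mathcal C(\nabla f_i(x))$ satisfies $\|g-\nabla f(x)\|^2\le\omega(\|\nabla f(x)\|^2+\zeta^2)$. This leads to the following oracle, in which $\sigma^2$ plays the role of $\omega\zeta^2$.

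**Definition 2** (ACTION Oracle). *Let $\omega,\sigma\ge0$. At a query $x$, an ACTION oracle returns any vector $g$ with*

$$\langle\nabla f(x),g-\nabla f(x)\rangle\ge0,\qquad\|g-\nabla f(x)\|^2\le\omega\|\nabla f(x)\|^2+\sigma^2.\tag{2}$$

*The oracle is coordinatewise if, in addition, $[\nabla f(x)]_j[g-\nabla f(x)]_j\ge0$ for every $j$.*

In each round, an algorithm chooses any point $x$ and receives $g$ and the exact value $f(x)$. Its choices are measurable functions of the history and a random seed. Our upper bounds do not use function values.

We study three problems under Assumption 1. Each has a condition parameter $K$ and a critical gradient size $s$.

| | Class | Goal | $K$ | $s$ |
|---|---|---|---|---|
| (P1) | $f(0)-f^{\inf}\le\Delta$ | $\lVert\nabla f(\hat x)\rVert\le\varepsilon$ | $L\Delta/\varepsilon^2$ | $\varepsilon$ |
| (P2) | convex, with a minimizer of norm $\le R$ | $f(\hat x)-f^{\inf}\le\varepsilon$ | $LR^2/\varepsilon$ | $\varepsilon/R$ |
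| (P3) | $\mu$-strongly convex, $f(0)-f^{\inf}\le\Delta$, where $\Delta\ge8\varepsilon$ | $f(\hat x)-f^{\inf}\le\varepsilon$ | $L/\mu$ | $\sqrt{\mu\varepsilon}$ |

We assume $K\ge1$ and define the error-to-signal ratio

$$N:=\omega+\sigma^2/s^2.$$

The *complexity* is the least number of rounds in which an algorithm that knows the parameters reaches the goal with probability at least $1/2$, for every dimension, objective and oracle.

### 2.1 Convergence Guarantees under ACTION

Plain DCGD is enough for (P1) and (P3). For (P2) we add weight decay, because errors orthogonal to the gradient can carry the iterates away from the minimizer:

$$x^0=0,\qquad x^{t+1}=\frac{t}{t+2}\,x^t-\eta g^t.\tag{3}$$

**Theorem 1** (Upper Bounds). *The complexities of (P1) and (P2) are $\mathcal O(K(1+N))$, and that of (P3) is $\mathcal O(K(1+N)+(1+\omega)K\log(\Delta/\varepsilon))$. For (P2), iteration (3) with a suitable constant $\eta$ satisfies*

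$$f(x^T)-f^{\inf}\le\frac{136(1+\omega)LR^2}{T}+36\Big(\frac{LR^4\sigma^2}{T}\Big)^{1/3}.\tag{4}$$

The bounds for (P1) and (P3) follow from the standard descent argument (Demidovich et al., 2023; Anonymous, 2027) and are included for completeness. The decay schedule in (3) is that of Frank–Wolfe and relaxed greedy methods (Frank & Wolfe, 1956; Jones, 1992). For $\sigma=0$, a bound of the order of (4) is reported by Tyurin et al. (2026).

### 2.2 Lower Bounds under ACTION

Our main result shows that the product $KN$ is unavoidable.

**Theorem 2** (Lower Bounds). *For every $\delta\in(0,1]$ there are constants $c_\delta,K_\delta>0$ with the following property. Consider any of (P1)–(P3), with $K\ge K_\delta$ and $N\ge K^\delta$. In some dimension $d=\mathcal O_\delta((KN)^4)$, for every algorithm that uses at most $c_\delta KN$ rounds, there are an objective in the class and an ACTION oracle on which the algorithm fails with probability at least $9/10$.*

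*The objective is strongly convex. The oracle is a fixed deterministic map whose error is exactly orthogonal to the gradient.*

In this range, (P1) and (P2) have complexity $\Theta(KN)$. So does (P3), up to a logarithm on the term $\omega K$. For fixed $\sigma>0$, the condition $N\ge K^{1/2}$ holds for all small $\varepsilon$, which gives Table 1. Under unbiased noise, the leading term on convex objectives is $N$, up to logarithms. Replacing unbiasedness by the acute angle therefore costs the factor $K$.

**Remark 1** (Comparison with EF). *Proposition 1 below realizes the hard oracle by one fixed compressor. For $\omega<1$ that compressor is contractive. On the same instance, EF21 then has an $\mathcal O(1/T)$ bound on the squared gradient norm, and a linear rate for (P3), whatever the value of $\zeta$ (Richtárik et al., 2021). No processing of the aggregated gradients that relies only on (2) can match these guarantees.*

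**Remark 2** (Other Error Models). *Theorem 2 also holds under the more permissive Biased ABC assumption. For $\sigma=0$, the vector $g/(1+\omega)$ has relative error at most $\alpha=\sqrt{\omega/(1+\omega)}$. Hence the leading term $\alpha^2K/(1-\alpha)$ in the bound of Tyurin et al. (2026) is optimal when $\omega\ge K^\delta$.*

### 2.3 ACTION with Coordinatewise Constraints

The direction-constrained compressors of Anonymous (2027), applied with the current global gradient as reference, give a coordinatewise oracle. The descent argument treats this oracle like any other ACTION oracle, but it supports a much faster method.

Algorithm 1 stores one aggregated gradient and moves along it in steps of fixed length. It freezes each coordinate as soon as the reported sign of that coordinate changes. Reacting to sign changes is the idea of Rprop (Riedmiller & Braun, 1993).

**Theorem 3** (Convergence of Sign-Gated DCGD). *With a coordinatewise oracle, Algorithm 1 solves (P3) deterministically, in every dimension, within*

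$$\mathcal O\Big(K^3\log^2\big(2K(1+N)\big)\,\log\frac{\Delta}{\varepsilon}\Big)$$

*rounds.*

Both $\omega$ and $\zeta$ now enter only through a logarithm. Unlike in the coordinatewise model of Hallak & Levy (2024), the error in a coordinate need not be small relative to that coordinate of the gradient.

## 3 WORST-CASE DIRECTION-CONSTRAINED COMPRESSORS

Classical lower bounds hide coordinates by making the gradient vanish on them (Nemirovski & Yudin, 1983; Nesterov, 2018), and random rotations extend this to randomized algorithms (Woodworth & Srebro, 2016; Carmon et al., 2020). On convex objectives, exact gradients cannot force more than the accelerated number of rounds.

We instead let most of the gradient lie on the hidden coordinates. The oracle deletes that part and stretches the remainder until ACTION holds with equality. The difficulty is to keep the remainder large at *every* point the algorithm can reach. We achieve this with a fractional summation operator (cf. Hosking, 1981) of order below $1/2$, which has bounded columns and a large norm.

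### 3.1 The Objective

Fix $\delta\in(0,1]$, a real $k\ge1$, and an even integer $m\ge k^{1+\delta}$. Put

$$\gamma=\frac1{2(1+\delta)},\qquad\rho=1-k^{-(1+\delta)},\qquad B=(I-\rho S)^{-\gamma},\qquad\Sigma=BB^\top,$$

where $S$ is the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. The power is defined by the binomial series, so $B$ is upper triangular. For a given $t$, the subscripts $\le$ and $>$ denote the index blocks $\{1,\dots,t\}$ and $\{t+1,\dots,m\}$.

**Lemma 1** (Fractional Summation). *We have $\|B\|\le\sqrt k$ and $\|B^{-1}\|\le2$. There is $A\ge1$, depending only on $\delta$, such that for $W:=A\sqrt{m/k}$ and all $0\le t<m$,*

$$\|Be_{t+1}\|\le A,\qquad\|B_{>>}^{-\top}\mathbf 1\|\le W,\qquad\|B_{\le>}B_{>>}^{-1}\|\le W.$$

Let $U\in\mathbb R^{d\times m}$ have orthonormal columns $u_1,\dots,u_m$. Set

$$G=4W,\qquad\Gamma=U(\Sigma-I)U^\top,\qquad x^\star=UB\mathbf 1.$$

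Fix a smooth function $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$, and let $\phi(p)=\frac12\chi(\|p\|/G)\,p^\top\Gamma p$. Since $\|\Gamma\|\le k$, there is an absolute constant $C_0\ge1$ with $\|\nabla\phi\|\le C_0kG$ and $\|\nabla^2\phi\|\le C_0k$ everywhere. With $\lambda=2(C_0+1)k$, define

$$\psi(p)=\tfrac12\|p\|^2+\phi(p)+\tfrac\lambda2(\|p\|-G)_+^2,\qquad f_U(x)=\max_p\{\langle p,x-x^\star\rangle-\psi(p)\}.\tag{5}$$

Thus $f_U$ is an ill-conditioned quadratic where its gradient is small, and it is radial about $x^\star$ where its gradient is large.

Let $C_1=3(C_0+1)$, $X=3C_1kG$ and $\xi=1/(8WX)$. The *progress* of a point is

$$\operatorname{prog}(x)=\min\Big\{t\in\{0,\dots,m\}:\sum_{j>t}\langle u_j,x\rangle^2\le\xi^2\|x\|^2\Big\}.$$

**Lemma 2** (Properties of the Objective). *The function $f_U$ is $4$-smooth and $1/(C_1k)$-strongly convex. Its minimum is $f_U(x^\star)=0$, with $\|x^\star\|^2\le km$ and $f_U(0)=m/2$. If $\operatorname{prog}(x)\le m/2$, then $f_U(x)\ge m/8$ and $\|\nabla f_U(x)\|^2\ge m/(4C_1k)$.*

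### 3.2 The Oracle

At a point $x$, let $p=\nabla f_U(x)$. Let $\Pi$ be the orthogonal projection onto the span of $x$ and the columns $u_j$ with $j\le\operatorname{prog}(x)+1$. Define $g_U(x)=p$ if $\Pi p=p$, and otherwise

$$g_U(x)=\frac{\|p\|^2}{\|\Pi p\|^2}\,\Pi p.\tag{6}$$

**Lemma 3** (Verification of the Directional Constraint). *The map $g_U$ is well defined, and $\langle p,g_U(x)-p\rangle=0$ for all $x$. For a constant $C_2$ depending only on $\delta$,*

$$\|g_U(x)-p\|^2\le C_2\,\frac mk\,\min\Big\{\|p\|^2,\frac mk\Big\}.$$

**Lemma 4** (One Coordinate per Round). *Let $d=m+\lceil40m^2/\xi^2\rceil=\mathcal O_\delta(m^4)$, and let $U$ be uniformly distributed. If an algorithm queries $(f_U,g_U)$ at most $m/2$ times, its output has progress at most $m/2$ with probability at least $9/10$.*

Theorem 2 follows from these lemmas by rescaling. It transfers to the distributed problem (1) as follows.

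**Proposition 1** (Realization by a Compressor). *Let $n$ be even and $\sigma^2=\omega\zeta^2$. Theorem 2 holds, with other constants, for oracles of the form $\frac1n\sum_i\mathcal C(\nabla f_i(x))$. Here the $f_i$ are convex, $L$-smooth and satisfy Assumption 2, and $\mathcal C$ is a single fixed map satisfying Definition 1. For (P1) and (P2) the objective is convex, and the algorithm may also read every node's message.*

## 4 CONCLUSION

Under the acute-angle condition, the optimal number of rounds is the product of the condition parameter and the error-to-signal ratio. The condition matches unbiasedness on nonconvex problems and is substantially weaker on convex ones. Its coordinatewise form is exponentially stronger on strongly convex problems.

The lower bounds treat the compressor as a black box, so a particular known compressor may do better. They do not cover ratios $N$ that are subpolynomial in $K$. Theorem 3 assumes the current gradient as reference and does not cover the lagged variant L-ACTION. The exact complexity of the coordinatewise oracle is left open.

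## A NOTATIONS

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the all-ones vector, and $e_j$ for the standard basis vectors. The relations $\lesssim$ and $\asymp$ hide constants that depend only on $\delta$. Along a sequence of iterates, $\nabla^t:=\nabla f(x^t)$ and $F_t:=f(x^t)-f^{\inf}$.

## B ALGORITHMS

**Algorithm 1** Sign-Gated DCGD

**Require:** the parameters of (P3) and a coordinatewise oracle

1. Set $\Lambda=1+\ln\big(16(1+\omega)K+8\sigma^2/(\mu\varepsilon)\big)$, $H=\lceil16K\Lambda\rceil$, $x=0$ and $D=\Delta$.
2. If $D\le\varepsilon$, return $x$. Otherwise set $\ell=\sqrt{\mu D/(32L^2H\Lambda)}$.
3. Run $\lceil16KH\rceil$ epochs. In each epoch:
   - Query the oracle at $x$ and store the answer as $u$.
   - While $\|u\|^2>\mu D/4$, and at most $H$ times: set $x\leftarrow x-\ell u/\|u\|$, query $g$ at the new $x$, and set $u_j\leftarrow0$ for every $j$ with $u_jg_j\le0$.
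4. Set $D\leftarrow9D/16$ and go to step 2.

## C PROOF OF LEMMAS

### C.1 Proof of Lemma 1

*Proof.* Write $(1-z)^{-\gamma}=\sum_{j\ge0}b_jz^j$ and $(1-z)^\gamma=1-\sum_{j\ge1}q_jz^j$. These coefficients are positive, $\sum_jq_j=1$, and Stirling's formula gives

$$b_j\asymp(j+1)^{\gamma-1},\qquad q_j\asymp j^{-1-\gamma}.$$

Since $\|S\|\le1$, we get $\|B\|\le(1-\rho)^{-\gamma}=\sqrt k$ and $\|B^{-1}\|\le2$. Since $\gamma<1/2$, we get $\|Be_{t+1}\|^2\le\sum_jb_j^2\lesssim1$.

The coefficients of $(1-z)^{2\gamma-1}$ are of order $(j+1)^{-2\gamma}$. Hence

$$\sum_{j\ge0}\rho^j(j+1)^{-2\gamma}\lesssim(1-\rho)^{2\gamma-1}=k^\delta\le m/k.\tag{7}$$

For $0\le j<m-t$, entry $j+1$ of $B_{>>}^{-\top}\mathbf 1$ equals

$$1-\sum_{i=1}^jq_i\rho^i=k^{-1/2}+\sum_{i>j}q_i\rho^i\lesssim k^{-1/2}+\rho^j(j+1)^{-\gamma}.$$

Squaring, summing and using (7) gives $\|B_{>>}^{-\top}\mathbf 1\|^2\lesssim m/k$.

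For the last bound, $BB^{-1}=I$ implies $B_{\le>}B_{>>}^{-1}=-B_{\le\le}(B^{-1})_{\le>}$. For $a\ge0$ and $c\ge1$, put $j=a+c$. The entry in row $t-a$ and column $t+c$ is

$$\rho^{j}\sum_{i=0}^{a}b_i\,q_{j-i}.$$

In this sum, the terms with $i\le j/2$ total $\lesssim j^\gamma j^{-1-\gamma}=1/j$. The other terms total $\lesssim j^{\gamma-1}\sum_{i\ge c}q_i\lesssim j^{\gamma-1}c^{-\gamma}$. As $c\le j$, the entry is $\lesssim\rho^jj^{\gamma-1}c^{-\gamma}$. Therefore

$$\|B_{\le>}B_{>>}^{-1}\|_F^2\lesssim\sum_{j\ge1}\rho^{2j}j^{2\gamma-2}\sum_{c=1}^jc^{-2\gamma}\lesssim\sum_{j\ge1}\frac{\rho^{2j}}{j}\lesssim\frac mk,$$

where the last step is (7). □

Triangularity of $B$ gives $\Sigma_{>>}=B_{>>}B_{>>}^\top$, $\Sigma_{>\le}=B_{>>}B_{\le>}^\top$ and $(B\mathbf 1)_>=B_{>>}\mathbf 1$. Lemma 1 thus yields

$$\tfrac14I\preceq\Sigma\preceq kI,\qquad\|\Sigma_{>>}^{-1}(B\mathbf 1)_>\|\le W,\qquad\|\Sigma_{>>}^{-1}\Sigma_{>\le}\|\le W.\tag{8}$$

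### C.2 Proof of Lemma 2

*Proof.* Put $\tau=\tau(p)=\lambda(1-G/\|p\|)_+$, with $\tau(0)=0$. The last term of $\psi$ has gradient $\tau p$. Off the sphere $\|p\|=G$, its Hessian lies between $\tau I$ and $\lambda I$.

For $\|p\|<2G$ we have $\nabla^2\psi\succeq I+\Gamma\succeq\frac14I$. For $\|p\|\ge2G$ we have $\tau\ge(C_0+1)k$, so $\nabla^2\psi\succeq I$. In both cases $\nabla^2\psi\preceq(1+C_0k+\lambda)I\preceq C_1kI$. Since $\nabla\psi$ is continuous, $\psi$ is $\frac14$-strongly convex and $C_1k$-smooth, with minimum $\psi(0)=0$.

Conjugate duality gives the stated smoothness, strong convexity and minimum of $f_U$. It also gives

$$p=\nabla f_U(x)\iff x-x^\star=(1+\tau)p+\nabla\phi(p).\tag{9}$$

Next, $\|x^\star\|\le\sqrt{km}\le kG$. For $t<m$, let $p_t=-U_>B_{>>}^{-\top}\mathbf 1$, where $U_>$ consists of the columns after the $t$-th. Then $\|p_t\|\le W\le G$, so

$$\psi(p_t)=\frac{m-t}2,\qquad\langle p_t,-x^\star\rangle=m-t.$$

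The vector $p_0$ satisfies (9) at $x=0$, which gives $f_U(0)=m/2$.

Suppose that $t=\operatorname{prog}(x)\le m/2$ and $f_U(x)<m/8$. Strong convexity gives $\|x-x^\star\|^2\le C_1km/4$, hence $\|x\|\le X$. Taking $p=p_t$ in (5) yields

$$f_U(x)\ge\frac{m-t}2-W\xi X\ge\frac m4-\frac18\ge\frac m8,$$

a contradiction. The gradient bound follows from $\|\nabla f_U\|^2\ge2f_U/(C_1k)$. □

### C.3 Proof of Lemma 3

*Proof.* Let $r=p-\Pi p$. There is nothing to prove if $r=0$. If $\Pi p\ne0$, then (6) gives

$$\langle p,g_U(x)-p\rangle=0,\qquad\|g_U(x)-p\|=\frac{\|p\|\,\|r\|}{\|\Pi p\|}.\tag{10}$$

It remains to bound $\|\Pi p\|$ from below.

*Case 1: $\|p\|\ge2G$.* Apply $I-\Pi$ to (9). Since $\Pi x=x$,

$$\|r\|\le\frac{\|x^\star\|+\|\nabla\phi(p)\|}{1+\tau}\le\frac{kG+C_0kG}{(C_0+1)k}=G.$$

Thus $\|\Pi p\|\ge\|p\|/2$, and the error in (10) is at most $2G$.

*Case 2: $\|p\|<2G$.* Let $t=\operatorname{prog}(x)$, $y=U^\top x$ and $v=U^\top p$. Here $\nabla\phi(p)=\Gamma p$, so (9) becomes

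$$y-B\mathbf 1=(\Sigma+\tau I)v,\qquad p=Uv+\frac{x-Uy}{1+\tau}.\tag{11}$$

If $t=m$, the second identity gives $r=0$. Assume $t<m$. That identity and the definition of $\Pi$ give

$$\|r\|\le\|v_>\|+\|y_>\|,\qquad\|\Pi p\|^2\ge v_1^2+\dots+v_{t+1}^2.$$

Also $\|x\|\le\|x^\star\|+C_1k\|p\|\le X$, so $\|y_>\|\le\xi X\le1/8$.

Suppose first that $\|p\|\le G$. Then $\tau=0$, and (11) gives $B^\top v=B^{-1}y-\mathbf 1$. Row $t+1$ of $B^{-1}y$ depends only on $y_>$, so

$$|\langle Be_{t+1},v\rangle|\ge1-2\|y_>\|\ge\tfrac12.$$

The vector $Be_{t+1}$ is supported on the first $t+1$ coordinates and has norm at most $A$. Hence $\|\Pi p\|\ge1/(2A)$.

Suppose next that $\|p\|>G$. The rows of (11) after the $t$-th read

$$(\Sigma_{>>}+\tau I)v_>=y_>-(B\mathbf 1)_>-\Sigma_{>\le}v_\le.$$

Since $\|(\Sigma_{>>}+\tau I)^{-1}\Sigma_{>>}\|\le1$, the bounds (8) give $\|v_>\|\le4\|y_>\|+W+W\|v_\le\|$. As $W\ge1$,

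$$4W<\|p\|\le\|r\|+\|\Pi p\|\le2W+2W\|\Pi p\|.$$

Hence $\|\Pi p\|\ge1\ge1/(2A)$.

Throughout Case 2, the error in (10) is therefore at most $2A\|p\|^2$. In both cases it is at most $8AG\min\{\|p\|,G\}$. The claim follows from $G^2=16A^2m/k$. □

### C.4 Proof of Lemma 4

*Proof.* Fix the random seed. We may assume that there are exactly $T=m/2$ queries $x^1,\dots,x^T$, and we call the output $x^{T+1}$.

*A more informative game.* Consider a player who names $x^t$ in round $t$ and receives $U^\top x^t$ and $u_t$. We claim that the player can compute $f_U(x^t)$ and $g_U(x^t)$ whenever $\operatorname{prog}(x^t)\le t-1$.

Indeed, let $U'$ have the same first $t$ columns as $U$, with $U'^\top x^t=U^\top x^t$. Then $(x^t,U)$ and $(x^t,U')$ have the same Gram matrix. So some orthogonal $O$ fixes $x^t$ and satisfies $OU=U'$. The construction commutes with orthogonal maps, so $f_{U'}(x^t)=f_U(x^t)$ and $g_{U'}(x^t)=Og_U(x^t)$. Finally, $g_U(x^t)$ lies in the span of $x^t,u_1,\dots,u_t$, which $O$ fixes pointwise. This proves the claim.

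The player can thus simulate the algorithm until the first violation of $\operatorname{prog}(x^t)\le t-1$, and continue arbitrarily afterwards. It suffices to show that in the game there is no violation for $t\le T+1$, with probability at least $9/10$.

*Conditional invariance.* Let $V_0=\{0\}$ and $V_t=\operatorname{span}(x^1,u_1,\dots,x^t,u_t)$. Given the first $t$ rounds, the law of $U$ is invariant under orthogonal maps that fix $V_t$ pointwise.

This follows by induction from a standard property of compact groups: conditioning an invariant law on an equivariant statistic leaves it invariant under the stabilizer of the observed value. In round $t$, the point $x^t$ is determined by the past, so we first restrict to the maps that also fix $x^t$. For these maps, $U^\top x^t$ is invariant and $u_t$ is equivariant.

*Small overlaps.* Let $z_t$ be the normalized component of $x^t$ orthogonal to $V_{t-1}$, or zero if that component vanishes. The nonzero $z_t$ are orthonormal. Since $\dim V_{t-1}\le m$, conditional invariance gives $\mathbb E\langle z_t,u_j\rangle^2\le1/(d-m)$ for all $t$ and $j$.

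For $Z=(z_1,\dots,z_{T+1})$, it follows that $\mathbb E\|U^\top Z\|_F^2\le m^2/(d-m)$. By Markov's inequality, $\|U^\top Z\|\le\xi/2$ with probability at least $9/10$.

On this event, write $x^t=Za+Uc$, where $c$ is supported on the first $t-1$ coordinates and $a$ vanishes at the zero columns of $Z$. Then

$$\|x^t\|^2\ge(1-\xi/2)(\|a\|^2+\|c\|^2)\ge\|a\|^2/4.$$

Consequently $\sum_{j\ge t}\langle u_j,x^t\rangle^2\le\|U^\top Za\|^2\le\xi^2\|x^t\|^2$, that is, $\operatorname{prog}(x^t)\le t-1$. □

## D PROOF OF THEOREMS

The upper bounds use two consequences of (2):

$$\langle\nabla f,g\rangle\ge\|\nabla f\|^2,\qquad\|g\|^2\le2(1+\omega)\|\nabla f\|^2+2\sigma^2.\tag{12}$$

### D.1 Proof of Theorem 1

*Proof.* For $x^{t+1}=x^t-\eta g^t$ with $\eta\le1/(2(1+\omega)L)$, smoothness and (12) give

$$F_{t+1}\le F_t-\frac\eta2\|\nabla^t\|^2+L\eta^2\sigma^2.\tag{13}$$

*(P1).* By (13), an iterate $\hat x$ chosen uniformly from $x^0,\dots,x^{T-1}$ satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le2\Delta/(\eta T)+2L\eta\sigma^2$. This is at most $\varepsilon^2/2$ for $\eta=1/(8L(1+N))$ and $T\ge64K(1+N)$. Markov's inequality completes this case.

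*(P3).* Strong convexity turns (13) into $F_{t+1}\le(1-\eta\mu)F_t+L\eta^2\sigma^2$. With $\eta=\min\{1/(2(1+\omega)L),\,\mu D/(2L\sigma^2)\}$, a gap of at most $2D$ falls to at most $D$ in $\lceil\ln4/(\eta\mu)\rceil$ rounds. Summing over $D=\Delta/2,\Delta/4,\dots$ until $D\le\varepsilon$ gives the claim.

*(P2).* Put $\theta_t=2/(t+2)$ and $a_t=(t+1)(t+2)$. Then $a_t(1-\theta_t)=a_{t-1}$, $a_{-1}=0$ and $a_t\theta_t^2\le4$. Convexity gives $\langle\nabla^t,x^t\rangle\ge F_t-R\|\nabla^t\|$. Applying smoothness to (3), and then Young's inequality,

$$\begin{aligned}F_{t+1}&\le(1-\theta_t)F_t+\theta_tR\|\nabla^t\|-\eta\|\nabla^t\|^2+L\eta^2\|g^t\|^2+L\theta_t^2\|x^t\|^2\\&\le(1-\theta_t)F_t+\frac{\theta_t^2R^2}{2\eta}-\frac\eta2\|\nabla^t\|^2+L\eta^2\|g^t\|^2+L\theta_t^2\|x^t\|^2.\end{aligned}\tag{14}$$

Unrolling (3) gives $a_{t-1}x^t=-\eta\sum_{i<t}a_ig^i$. For $i<t$ we have $a_i/a_{t-1}\le\sqrt{a_i}/t$, so $\|x^t\|\le\frac\eta t\sum_{i<t}\sqrt{a_i}\,\|g^i\|$ for $t\ge1$. Hardy's inequality, $\sum_{t\ge1}\big(\frac1t\sum_{i<t}c_i\big)^2\le4\sum_ic_i^2$, then yields

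$$\sum_{t<T}\|x^t\|^2\le4\eta^2\sum_{t<T}a_t\|g^t\|^2.$$

Multiply (14) by $a_t$ and sum over $t<T$:

$$a_{T-1}F_T\le\frac{2TR^2}\eta+\sum_{t<T}a_t\Big(17L\eta^2\|g^t\|^2-\frac\eta2\|\nabla^t\|^2\Big).$$

If $\eta\le1/(68(1+\omega)L)$, then by (12) each bracket is at most $34L\eta^2\sigma^2$. Therefore

$$F_T\le\frac{2R^2}{\eta T}+34L\eta^2\sigma^2T.$$

Taking $\eta=\min\{1/(68(1+\omega)L),\,(R^2/(L\sigma^2T^2))^{1/3}\}$ gives (4). The right side of (4) is at most $\varepsilon$ for some $T=\mathcal O(K(1+N))$. □

### D.2 Proof of Theorem 2

*Proof.* Use the construction of Section 3 with $\delta/2$ in place of $\delta$, and let $C=\max\{C_1,C_2\}$. For constants $c_1,c_2\ge1$ chosen below, let $k=K/c_1$, and let $m$ be the largest even integer not exceeding $kN/(Cc_2)$. Since $N\ge K^{\delta/2}k^{\delta/2}$, a large enough $K_\delta$ ensures

$$k\ge1,\qquad m\ge\frac{kN}{2Cc_2}\ge k^{1+\delta/2}.$$

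Put $\beta=s\sqrt{c_2k/m}$ and rescale:

$$f(x)=\frac{4\beta^2}L\,f_U\Big(\frac{Lx}{4\beta}\Big),\qquad g(x)=\beta\,g_U\Big(\frac{Lx}{4\beta}\Big).$$

By Lemma 3, the error is orthogonal to $\nabla f$, and

$$\|g-\nabla f\|^2\le\frac N{c_2}\min\{\|\nabla f\|^2,c_2s^2\}\le N\min\{\|\nabla f\|^2,s^2\}\le\omega\|\nabla f\|^2+\sigma^2.$$

So $g$ is an ACTION oracle. By Lemma 2, $f$ is $L$-smooth and $c_1L/(4CK)$-strongly convex, with $f^{\inf}=0$ and

$$f(0)=\frac{2c_2}{c_1}\cdot\frac{s^2K}L,\qquad\|\arg\min f\|^2\le\frac{16c_2}{c_1^2}\cdot\frac{s^2K^2}{L^2}.$$

By Lemmas 2 and 4, after at most $m/2$ rounds the output satisfies

$$f(\hat x)\ge\frac{c_2}{2c_1}\cdot\frac{s^2K}L,\qquad\|\nabla f(\hat x)\|^2\ge\frac{c_2}{4C}\,s^2$$

with probability at least $9/10$ over $U$ and the seed. The same then holds for some fixed $U$. We choose the constants as follows.

- **(P1).** Here $s^2K/L=\Delta$. With $(c_1,c_2)=(16C,8C)$, we get $f(0)=\Delta$ and $\|\nabla f(\hat x)\|^2\ge2\varepsilon^2$.
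- **(P2).** Here $s^2K/L=\varepsilon$ and $s^2K^2/L^2=R^2$. With $(c_1,c_2)=(64,256)$, the minimizer has norm at most $R$, and $f(\hat x)\ge2\varepsilon$.
- **(P3).** Here $s^2K/L=\varepsilon$. With $(c_1,c_2)=(4C,16C)$, the objective is $\mu$-strongly convex, $f(0)=8\varepsilon\le\Delta$, and $f(\hat x)\ge2\varepsilon$.

In each case the objective lies in the class and the algorithm fails. Finally, $m/2\ge KN/(4Cc_1c_2)$. □

### D.3 Proof of Theorem 3

*Proof.* Consider an epoch that starts with gap $F_0\le D$, where $D>\varepsilon$. Let it make $h\le H$ steps, through points $x^0,\dots,x^h$ with stored vectors $u^0,\dots,u^h$. Write

$$w^t=\nabla^{t+1}-\nabla^t,\qquad\theta_t=1-\frac{\|u^{t+1}\|^2}{\|u^t\|^2},\qquad E=2L\ell^2\Lambda=\frac D{16KH}.$$

*One step.* If a coordinate of the gradient is nonzero, the oracle reports it with the correct sign and at least its true magnitude. Hence $|u_j^0|\ge|\nabla_j^0|$, and $u_j^t\nabla_j^t\ge0$ for all $t$ and $j$.

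If coordinate $j$ is frozen in step $t$, then also $u_j^t\nabla_j^{t+1}\le0$, so $|\nabla_j^{t+1}|\le|w_j^t|$. These coordinates carry the fraction $\theta_t$ of $\|u^t\|^2$. All other coordinates contribute non-negatively to $\langle\nabla^{t+1},u^t\rangle$. Therefore

$$\langle\nabla^{t+1},x^t-x^{t+1}\rangle\ge-\ell\sqrt{\theta_t}\,\|w^t\|\ge-\frac{\|w^t\|^2}{8L}-2L\ell^2\theta_t.$$

The quantity $F_t-F_{t+1}-\langle\nabla^{t+1},x^t-x^{t+1}\rangle$ is at least $\mu\ell^2/2$ by strong convexity. It is also at least $\|w^t\|^2/(2L)$ by convexity and smoothness. Averaging these two bounds gives

$$F_t-F_{t+1}\ge\frac{\mu\ell^2}4+\frac{\|w^t\|^2}{8L}-2L\ell^2\theta_t.\tag{15}$$

*One epoch.* By (12) and $\|\nabla^0\|^2\le2LD$, we have $\|u^0\|^2\le4(1+\omega)LD+2\sigma^2$. If $h\ge1$, then $\|u^{h-1}\|^2>\mu D/4$. Using $\theta_{h-1}\le1$, and $\theta_t\le\ln(\|u^t\|^2/\|u^{t+1}\|^2)$ for the earlier steps,

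$$\sum_{t<h}\theta_t\le1+\ln\frac{4\|u^0\|^2}{\mu D}\le\Lambda.$$

Summing (15) gives

$$F_0-F_h\ge\frac{h\mu\ell^2}4+\frac1{8L}\sum_{t<h}\|w^t\|^2-E.\tag{16}$$

In particular, an epoch raises the gap by at most $E$.

Now suppose $F_0\ge D/2$, so that $\|\nabla^0\|^2\ge\mu D$. If $h=H$, the first term of (16) is at least $4L\Lambda\ell^2=2E$.

If $h<H$, then $\|u^h\|^2\le\mu D/4$. The coordinates with $u_j^h=0$ therefore carry at least $3\mu D/4$ of $\|\nabla^0\|^2$. In each such coordinate the gradient has reached or crossed zero, so Cauchy–Schwarz gives $\sum_t(w_j^t)^2\ge(\nabla_j^0)^2/H$. The second term of (16) is then at least $3\mu D/(32LH)=3E/2$.

In both cases the gap falls by at least $E/2$.

*Counting rounds.* For each value of $D$, the algorithm runs at least $D/E$ epochs. Starting from at most $D$, the gap reaches $D/2$ within these epochs. At the end of every later epoch it is at most $D/2+E\le9D/16$. So the gap is at most $D$ whenever step 2 is reached. Each value of $D$ costs $\mathcal O(KH^2)=\mathcal O(K^3\Lambda^2)$ rounds, and there are $\mathcal O(\log(\Delta/\varepsilon))$ such values. □

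## E PROOF OF PROPOSITION 1

*Proof.* Take the pair $(f,g)$ from Theorem 2 for the oracle parameters $\omega/4$ and $\sigma^2/4$, with $\delta/2$ in place of $\delta$. This is allowed because $N/4\ge K^{\delta/2}$ for large $K$. Since $f$ is smooth and strongly convex, $\nabla f$ is a bijection. We may therefore define $e(v)=g(x)-v$ for $v=\nabla f(x)$, and then $\|e(v)\|^2\le\frac\omega4(\|v\|^2+\zeta^2)$.

Add a scalar variable $x_0$. Let $\nu=0$ for (P1) and (P2), and $\nu=\mu$ for (P3). Define

$$f_i(x,x_0)=f(x)+\frac\nu2x_0^2+(-1)^i\zeta x_0,\qquad\mathcal C(v,v_0)=\big(v+\vartheta(v_0)e(v),\,v_0\big).$$

If $\nu=0$ or $\zeta=0$, let $\vartheta$ be the indicator of $|v_0|\ge\zeta$. Otherwise let $\vartheta$ be $4\zeta$-periodic, equal to $0$ on $[-\zeta,\zeta)$ and to $2$ on $[\zeta,3\zeta)$.

The $f_i$ are convex, $L$-smooth and satisfy Assumption 2, and their average lies in the required class. Since $0\le\vartheta\le2$ and $\vartheta(v_0)=0$ for $|v_0|<\zeta$, the map $\mathcal C$ satisfies Definition 1. The two values $\vartheta(\nu x_0\pm\zeta)$ average to $1$. Hence the aggregate is $(g(x),\nu x_0)$, which satisfies ACTION. For $\nu=0$, the individual messages are $(g(x),\pm\zeta)$.

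These replies can all be simulated from $(f,g)$, and a solution $(\hat x,\hat x_0)$ yields a solution $\hat x$ for $f$. Theorem 2 therefore applies. □
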